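# Sobolev regularity of covariance kernels on the product of spheres: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alegría, Cleanthous, Georgiadis, Porcu and White characterized three families of weighted Sobolev spaces on the square through Gegenbauer coefficients, in order to measure the regularity of isotropic covariance kernels on the product of two spheres. We give a short proof of their theorem, for all dimensions and all non-negative integer orders, with derivatives taken in the weak sense. A single integration by parts shows that the Gegenbauer basis remains an orthogonal basis, with unchanged coefficients, in each of these spaces. The three characterizations are then instances of Parseval's identity.

**MSC2020 subject classifications:** Primary 60G60; secondary 46E35, 42C10, 33C45.

**Keywords and phrases:** Covariance kernel, Gegenbauer polynomials, mixed smoothness, Sobolev regularity, weak derivatives.

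## 1. Introduction

The purpose of this paper is to give an elementary proof of the equivalence between the Sobolev regularity of an isotropic covariance kernel on a product of two spheres and the summability of its spectrum.

Such products index data that combine a position on the globe, a season or a direction (Porcu and White, 2022). The smoothness of the data may differ from one factor to the other. For this reason Alegría et al. (2024) work with classical, dominating mixed and anisotropic Sobolev spaces. Their Theorem 3.3, which is our subject, describes all three in spectral terms. It has since been used by Alegría et al. (2026) to relate the regularity of the kernel to that of the sample paths.

The established route to results of this kind is the one taken by Lang and Schwab (2015) on a single sphere; see Clarke et al. (2018) and Cleanthous et al. (2020) for other geometries. One differentiates the expansion term by term, identifies the derivatives with orthogonal polynomials of shifted parameters, and estimates their norms. Related computations appear in numerical analysis (Babuška and Guo, 2001; Shen and Wang, 2010). In Alegría et al. (2024) this route involves Gamma function asymptotics, two auxiliary lemmata with separate cases for the circle, several decompositions of double series, and an estimate for intermediate derivatives. For spaces defined through weak derivatives, the termwise computation of the norm also needs a justification (see Remark 5.2).

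Two lines of work in one variable are closest to our argument. Acosta et al. (2018) and Ervin (2019, Lemma 4.1) compute the coefficients of derivatives of piecewise smooth functions by integrating a Rodrigues-type formula by parts. Everitt et al. (2007) prove that Jacobi polynomials form an orthogonal basis of the Sobolev spaces generated by the powers of the Jacobi operator. They work within the left-definite theory of Littlejohn and Wellman (2002), where an identity of the form (5.6) below is characteristic. For Legendre-type expansions, descriptions using only the highest derivative are obtained with the help of integral inequalities by Domínguez et al. (2011) and Littlejohn et al. (2026).

We borrow the integration by parts from the first line of work and the Hilbert space viewpoint from the second. The simplification comes from performing the integration by parts in one step, directly on a weak mixed derivative, with a standard boundary cutoff (see, e.g., Kufner, 1985). The weight absorbs the derivatives of the cutoff, so no boundary values, intermediate derivatives, integral inequalities or density theorems for Sobolev spaces are needed.

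Our *contributions* are the following:

(a) We prove the theorem of Alegría et al. (2024) in its full generality from *one identity* (Lemma 5.1). The proof uses no polynomials of shifted parameters and no Gamma function asymptotics. It handles the three spaces together, and the circle is distinguished only by the normalization of its polynomials.

(b) The argument gives an *exact formula* for the Sobolev norm defined by any finite list of partial derivatives that includes the function itself (Proposition 3.4).

(c) We deduce the criterion for a *single mixed derivative* of a covariance kernel, correcting the range of summation in Corollary 3.4 of Alegría et al. (2024).

Section 2 recalls the probabilistic setting and Section 3 states the results. Section 4 contains some closing comments. All proofs are in the Appendix.

*Notation:* We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $Q=(-1,1)^2$. For $\alpha\in\mathbb N_0^2$ we put $\partial^\alpha=\partial_1^{\alpha_1}\partial_2^{\alpha_2}$ and $|\alpha|=\alpha_1+\alpha_2$. Inequalities between multi-indices are coordinatewise. The letter $c$ stands for a positive constant, not always the same. The relation $f\sim g$ means $c^{-1}g\le f\le cg$, with $c$ depending only on the dimensions and the orders of differentiation.

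## 2. Isotropic random fields on the product of spheres

Fix $d_1,d_2\in\mathbb N$. A real, centred Gaussian random field $Z$ on $\mathbb T^{d_1,d_2}:=\mathbb S^{d_1}\times\mathbb S^{d_2}$ is called *isotropic* if
$$
\mathbb E\big(Z(x_1,x_2)Z(y_1,y_2)\big)=K_{\rm iso}(x_1\cdot y_1,\;x_2\cdot y_2)
$$
for a continuous function $K_{\rm iso}$ on $[-1,1]^2$.

Let $C_k^\lambda$, $\lambda>0$, be the Gegenbauer polynomials, and let $C_k^0(\cos\theta)=\cos k\theta$ be the Chebyshev polynomials. Set
$$
C_{\mathbf k}(t_1,t_2):=C_{k_1}^{\frac{d_1-1}{2}}(t_1)\,C_{k_2}^{\frac{d_2-1}{2}}(t_2),\qquad \mathbf k=(k_1,k_2)\in\mathbb N_0^2 .
$$
By Guella et al. (2016), the kernels of isotropic fields are exactly the uniformly convergent series
$$
K_{\rm iso}=\sum_{\mathbf k\in\mathbb N_0^2}b_{\mathbf k}C_{\mathbf k},\qquad b_{\mathbf k}\ge0,\qquad \sum_{\mathbf k\in\mathbb N_0^2}b_{\mathbf k}C_{\mathbf k}(1,1)<\infty. \tag{2.1}
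$$
This representation is needed only for the application to random fields. The main theorem concerns arbitrary square integrable functions.

## 3. Regularity properties

### 3.1. Sobolev spaces

For $\alpha\in\mathbb N_0^2$ consider the weight and the inner product
$$
w_\alpha(t_1,t_2):=\prod_{i=1}^2(1-t_i^2)^{\frac{d_i}{2}-1+\alpha_i},\qquad \langle f,g\rangle_\alpha:=\int_Q fg\,w_\alpha .
$$
The corresponding real Lebesgue space is denoted by $L^2_\alpha$ and its norm by $\|\cdot\|_\alpha$. In Alegría et al. (2024) this space is written $L^2_{(d_1+2\alpha_1,\,d_2+2\alpha_2)}$.

The polynomials $C_{\mathbf k}$ form an orthogonal basis of $L^2_0$ (see Section 5.1). Hence each $u\in L^2_0$ has the expansion
$$
u=\sum_{\mathbf k\in\mathbb N_0^2}u_{\mathbf k}C_{\mathbf k},\qquad u_{\mathbf k}:=\frac{\langle u,C_{\mathbf k}\rangle_0}{\|C_{\mathbf k}\|_0^2}. \tag{3.1}
$$

**Definition 3.1.** Let $A$ be a finite list of elements of $\mathbb N_0^2$ that contains $(0,0)$. The space $W^A$ consists of all $u\in L^2_0$ whose distributional derivatives on $Q$ satisfy $\partial^\alpha u\in L^2_\alpha$ for every $\alpha\in A$. Its inner product is
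$$
\langle u,v\rangle_{W^A}:=\sum_{\alpha\in A}\langle\partial^\alpha u,\partial^\alpha v\rangle_\alpha .
$$
For $N,n,m\in\mathbb N_0$ we single out

(i) the *classical* space $W^N$, where $A$ consists of $(0,0)$ and $(\nu,N-\nu)$, $0\le\nu\le N$;

(ii) the space with *dominating mixed smoothness* $DW^{(n,m)}$, where $A$ consists of $(0,0)$, $(n,0)$, $(0,m)$, $(n,m)$;

(iii) the *anisotropic* space $W^{(n,m)}$, where $A$ consists of $(0,0)$, $(n,0)$, $(0,m)$.

Repeated entries of $A$ are counted, so these norms are exactly those of Alegría et al. (2024), even when an order is zero. Every $W^A$ is a Hilbert space. Indeed, the weights are positive and continuous on $Q$, so convergence in $L^2_\alpha$ implies convergence in distributions, and the limits of the derivatives of a Cauchy sequence are the derivatives of its limit.

### 3.2. Sequence spaces

Put $\tau(1):=0$ and $\tau(d):=d-3$ for $d\ge2$.

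**Definition 3.2.** For $n,m\in\mathbb N_0$, a real sequence $\{u_{\mathbf k}\}$ belongs to $\ell^{(n,m)}$ if
$$
\|\{u_{\mathbf k}\}\|^2_{\ell^{(n,m)}}:=\sum_{\mathbf k\in\mathbb N_0^2}u_{\mathbf k}^2\,(k_1+1)^{2n+\tau(d_1)}(k_2+1)^{2m+\tau(d_2)}<\infty .
$$

To express the Sobolev norms exactly, we also introduce
$$
\mu_n^d(k):=\prod_{j=0}^{n-1}(k-j)(k+j+d-1),\qquad \mu_\alpha(\mathbf k):=\mu^{d_1}_{\alpha_1}(k_1)\,\mu^{d_2}_{\alpha_2}(k_2),
$$
with $\mu_0^d:=1$. The polynomial $\mu_n^d$ has degree $2n$, vanishes at $0,\dots,n-1$ and is positive for $k\ge n$. Therefore
$$
\mu_n^d(k)\ge0\quad\text{and}\quad 1+\mu_n^d(k)\sim(k+1)^{2n},\qquad k\in\mathbb N_0. \tag{3.2}
$$

### 3.3. Kernel regularity and summability of the spectrum

The following is Theorem 3.3 of Alegría et al. (2024).

**Theorem 3.3.** *Let $d_1,d_2\in\mathbb N$ and $N,n,m\in\mathbb N_0$, and let $u\in L^2_0$ have the coefficients (3.1). Then*

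(i) *$u\in W^N$ if and only if $\{u_{\mathbf k}\}\in\bigcap_{\nu=0}^N\ell^{(\nu,N-\nu)}$, and*
$$
\|u\|_{W^N}^2\sim\sum_{\nu=0}^N\|\{u_{\mathbf k}\}\|^2_{\ell^{(\nu,N-\nu)}};
$$

(ii) *$u\in DW^{(n,m)}$ if and only if $\{u_{\mathbf k}\}\in\ell^{(n,m)}$, and*
$$
\|u\|_{DW^{(n,m)}}^2\sim\|\{u_{\mathbf k}\}\|^2_{\ell^{(n,m)}};
$$

(iii) *$u\in W^{(n,m)}$ if and only if $\{u_{\mathbf k}\}\in\ell^{(n,0)}\cap\ell^{(0,m)}$, and*
$$
\|u\|_{W^{(n,m)}}^2\sim\|\{u_{\mathbf k}\}\|^2_{\ell^{(n,0)}}+\|\{u_{\mathbf k}\}\|^2_{\ell^{(0,m)}} .
$$

All three assertions will be read off from one formula.

**Proposition 3.4.** *Let $A$ be as in Definition 3.1 and put $M_A(\mathbf k):=\sum_{\alpha\in A}\mu_\alpha(\mathbf k)$. A function $u\in L^2_0$ belongs to $W^A$ if and only if the series below converges, and in that case*
$$
\|u\|_{W^A}^2=\sum_{\mathbf k\in\mathbb N_0^2}M_A(\mathbf k)\,u_{\mathbf k}^2\,\|C_{\mathbf k}\|_0^2. \tag{3.3}
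$$

For random fields we obtain the next statement.

**Corollary 3.5.** *Let $K_{\rm iso}$ be as in (2.1) and let $n,m\in\mathbb N_0$. Theorem 3.3 applies to $u=K_{\rm iso}$ with $u_{\mathbf k}=b_{\mathbf k}$. Moreover,*
$$
(1-t_1^2)^{n/2}(1-t_2^2)^{m/2}\,\partial_1^n\partial_2^mK_{\rm iso}\in L^2_0
$$
*if and only if*
$$
\sum_{k_1\ge n}\sum_{k_2\ge m}b_{\mathbf k}^2\,(k_1+1)^{2n+\tau(d_1)}(k_2+1)^{2m+\tau(d_2)}<\infty. \tag{3.4}
$$

**Remark 3.6.** In Corollary 3.4 of Alegría et al. (2024), the sum (3.4) runs over all of $\mathbb N_0^2$. That condition characterizes $DW^{(n,m)}$, so it is sufficient, but it need not be necessary when $n,m\ge1$. Take $d_1=d_2=n=m=1$ and
$$
K_{\rm iso}(t_1,t_2)=\sum_{k\ge0}(k+1)^{-3/2}C_k^0(t_1).
$$
This kernel satisfies (2.1) and $\partial_1\partial_2K_{\rm iso}=0$, while the sum over $\mathbb N_0^2$ is the harmonic series. Theorem 3.3 is not affected.

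## 4. Final remarks

Proposition 3.4 reduces inclusions between the spaces $W^A$ to inequalities between the polynomials $M_A$. For example, the proof of Theorem 3.3(i) shows that $\mu_\alpha\le cM_A$ whenever $|\alpha|\le N$ and $A$ defines $W^N$. Appending such an $\alpha$ to the list therefore leaves the space unchanged, and $\|\partial^\alpha u\|_\alpha\le c\|u\|_{W^N}$. Thus the estimate for intermediate derivatives, quoted as (3.7) in Alegría et al. (2024), is here a consequence of the proof.

The number of factors plays no role in Lemma 5.1 or Proposition 3.4. With longer multi-indices, the same proofs apply to any finite product of spheres. Non-integer orders, and the Hölder and truncation results of Alegría et al. (2024), are outside the scope of this paper.

## 5. Appendix

### 5.1. Orthogonal polynomials

We use three textbook facts about $y=C_k^{\frac{d-1}{2}}$, $d\in\mathbb N$, all from Szegő (1939).

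First, $y$ is a multiple of the Jacobi polynomial with both parameters equal to $d/2-1$. By equation (4.2.1) there, it satisfies
$$
(1-t^2)y''-d\,t\,y'+k(k+d-1)y=0. \tag{5.1}
$$

Second, as $k$ ranges over $\mathbb N_0$, these polynomials form a complete orthogonal system for the weight $(1-t^2)^{d/2-1}$ on $(-1,1)$ (Theorem 3.1.5 there). Their tensor products $C_{\mathbf k}$ are thus an orthogonal basis of $L^2_0$.

Third, the squared norm of $y$ for this weight is $\pi$ or $\pi/2$ when $d=1$. When $d\ge2$, equation (4.7.15) there gives the value
$$
c_d\,\frac{(k+d-2)!}{k!\,(2k+d-1)},
$$
where $c_d>0$ depends only on $d$. This is a rational function of $k$ of degree $d-3$, positive on $\mathbb N_0$. Hence
$$
\|C_{\mathbf k}\|_0^2\sim(k_1+1)^{\tau(d_1)}(k_2+1)^{\tau(d_2)}. \tag{5.2}
$$
This last fact serves only to translate (3.3) into the normalization of Definition 3.2.

### 5.2. Proofs of the results in Section 3

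**Lemma 5.1.** *Let $\alpha,\mathbf k\in\mathbb N_0^2$. If $u\in L^2_0$ and $\partial^\alpha u\in L^2_\alpha$, then*
$$
\langle\partial^\alpha u,\partial^\alpha C_{\mathbf k}\rangle_\alpha=\mu_\alpha(\mathbf k)\,\langle u,C_{\mathbf k}\rangle_0. \tag{5.3}
$$

*Proof.* Differentiating (5.1) $j$ times gives
$$
(1-t^2)y^{(j+2)}-(d+2j)\,t\,y^{(j+1)}+(k-j)(k+j+d-1)\,y^{(j)}=0,
$$
that is,
$$
-\Big((1-t^2)^{\frac d2+j}\,y^{(j+1)}\Big)'=(k-j)(k+j+d-1)\,(1-t^2)^{\frac d2-1+j}\,y^{(j)} .
$$
Apply this for $j=\alpha_i-1,\dots,0$ in each variable $t_i$. It follows that $F:=w_\alpha\,\partial^\alpha C_{\mathbf k}$ satisfies the classical Rodrigues-type relation
$$
(-1)^{|\alpha|}\partial^\alpha F=\mu_\alpha(\mathbf k)\,w_0\,C_{\mathbf k}. \tag{5.4}
$$
So (5.3) says that $F$ may be used as a test function in the definition of $\partial^\alpha u$.

To see that it may, fix $\eta\in C^\infty(\mathbb R)$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. For $0<\varepsilon<1$ the function
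$$
F_\varepsilon(t_1,t_2):=\eta\Big(\frac{1-t_1^2}{\varepsilon}\Big)\,\eta\Big(\frac{1-t_2^2}{\varepsilon}\Big)\,F(t_1,t_2)
$$
lies in $C_c^\infty(Q)$, whence
$$
\int_Q(\partial^\alpha u)\,F_\varepsilon=(-1)^{|\alpha|}\int_Q u\,\partial^\alpha F_\varepsilon. \tag{5.5}
$$

In the following bounds, the constants may depend on $\mathbf k$ but not on $\varepsilon$. For $j\ge1$, the $j$-th derivative of $t\mapsto\eta((1-t^2)/\varepsilon)$ is bounded by $c\varepsilon^{-j}$ and vanishes unless $1-t^2\le2\varepsilon$. It is therefore bounded by $c(1-t^2)^{-j}$, which is also true for $j=0$. Further, $|\partial^\beta F|\le c\,w_{\alpha-\beta}$ for $\beta\le\alpha$, since $\partial^\beta F$ is $w_{\alpha-\beta}$ times a polynomial. Leibniz's rule now yields
$$
|F_\varepsilon|\le c\,w_\alpha,\qquad|\partial^\alpha F_\varepsilon|\le c\,w_0 .
$$

The weights are integrable, so $|\partial^\alpha u|\,w_\alpha$ and $|u|\,w_0$ are integrable by the Cauchy–Schwarz inequality. Near any given point of $Q$ we have $F_\varepsilon=F$ once $\varepsilon$ is small. By dominated convergence, (5.5) holds with $F$ in place of $F_\varepsilon$, and (5.4) turns it into (5.3). $\square$

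*Proof of Proposition 3.4.* Summing (5.3) over $\alpha\in A$ gives
$$
\langle v,C_{\mathbf k}\rangle_{W^A}=M_A(\mathbf k)\,\langle v,C_{\mathbf k}\rangle_0\qquad\text{for every } v\in W^A, \tag{5.6}
$$
where $M_A(\mathbf k)\ge1$ because $(0,0)\in A$.

Taking $v=C_{\mathbf k'}$ shows that the $C_{\mathbf k}$ are orthogonal in $W^A$, with squared norms $M_A(\mathbf k)\|C_{\mathbf k}\|_0^2$. If $v$ is orthogonal to all of them in $W^A$, then by (5.6) the same is true in $L^2_0$, so $v=0$. Hence they form an orthogonal basis of $W^A$. By (5.6) again, the coefficients of $u\in W^A$ in this basis are the numbers $u_{\mathbf k}$ of (3.1), and (3.3) is Parseval's identity.

Conversely, let $u\in L^2_0$ and suppose that the series in (3.3) converges. Then the orthogonal series $\sum u_{\mathbf k}C_{\mathbf k}$ converges in $W^A$. Its sum in $L^2_0$ is $u$, so $u\in W^A$. $\square$

*Proof of Theorem 3.3.* By Proposition 3.4 and (5.2), it suffices to find the size of $M_A(\mathbf k)$. Write
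$$
X=(k_1+1)^2,\qquad Y=(k_2+1)^2,\qquad p_j=\mu_j^{d_1}(k_1),\qquad q_j=\mu_j^{d_2}(k_2).
$$
By (3.2), $p_j,q_j\ge0$, $1+p_j\sim X^j$ and $1+q_j\sim Y^j$.

(i) Here $M_A=1+\sum_{\nu=0}^Np_\nu q_{N-\nu}$. Each term is at most $c\max(X,Y)^N$, and $M_A\ge\max(1+p_N,1+q_N)$. Thus
$$
M_A\sim\max(X,Y)^N\sim\sum_{\nu=0}^NX^\nu Y^{N-\nu}.
$$

(ii) Here $M_A=(1+p_n)(1+q_m)\sim X^nY^m$.

(iii) Here $M_A=1+p_n+q_m\sim X^n+Y^m$. $\square$

*Proof of Corollary 3.5.* The series (2.1) converges uniformly, hence in $L^2_0$. So $K_{\rm iso}\in L^2_0$, with coefficients $b_{\mathbf k}$. The stated integrability condition means that $K_{\rm iso}\in W^A$ for the list $A$ consisting of $(0,0)$ and $(n,m)$. By Proposition 3.4, this is equivalent to
$$
\sum_{\mathbf k\in\mathbb N_0^2}\mu_{(n,m)}(\mathbf k)\,b_{\mathbf k}^2\,\|C_{\mathbf k}\|_0^2<\infty .
$$
We have $\mu_{(n,m)}(\mathbf k)\sim(k_1+1)^{2n}(k_2+1)^{2m}$ for $\mathbf k\ge(n,m)$, and $\mu_{(n,m)}(\mathbf k)=0$ otherwise. Together with (5.2), this gives (3.4). $\square$

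**Remark 5.2.** The expansion (3.1) can always be differentiated term by term in the sense of distributions on $Q$. This alone does not allow one to compute $\|\partial^\alpha u\|_\alpha$ term by term, because an orthogonal series that converges in distributions need not be the orthogonal expansion of its sum. For instance,
$$
\frac12+\sum_{k=1}^KC_k^0(\cos\theta)=\frac{\sin\big((K+\frac12)\theta\big)}{2\sin(\theta/2)},
$$
so $\frac12+\sum_{k\ge1}C_k^0$ converges to zero in distributions on $(-1,1)$, by the Riemann–Lebesgue lemma. Lang and Schwab (2015) define their spaces as closures, where one can argue by density. For spaces defined by weak derivatives, the "only if" parts of Theorem 3.3 need a further argument, which is implicit in equation (8.30) of Alegría et al. (2024). In the proof above it is supplied by the cutoff in Lemma 5.1.
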